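\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\title{Empty Seats and the Value of Location Information in Multi-Trip Route Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a vehicle of capacity $C$ that brings $N\ge C^2$ individuals, located uniformly at random in a square, to a facility. Routes are filled first come, first served, and the goal is to minimize total arrival time. The known policy for this Ambulance Bus Routing Problem sets the loads without looking at the locations and fills every route but the last few. We prove that, as $C$ grows, a passenger in an optimal plan rides with $\Theta((\log C)^{3/2})$ empty seats on average, and that the best loads fixed in advance cost $1+\Theta((\log C)^{3/2}/C)$ times the optimum. Using the locations to set the loads is worth $\Theta((\log C)^{3/2})$ extra seats.
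\end{abstract}

\section{Introduction}

Many planning models in transportation replace the length of a route by an estimate that depends only on its number of stops. The planner can then decide how many customers to put on each route without consulting a map. This is attractive in an evacuation or a shuttle service, where decisions must be quick and where fairness already dictates who is served next. It also discards information, since two groups of the same size need not take the same time to collect.

\citet{cavdar} take this approach to the Ambulance Bus Routing Problem (ABRP). One vehicle of capacity $C$ makes repeated trips to bring $N$ individuals to a facility, nobody may be put on an earlier route than someone who called before them, and satisfaction falls linearly with arrival time. With route lengths replaced by the square-root estimate of \citet{bhh}, they obtain their golden ratio (GR) heuristic, which fills the vehicle until few individuals remain. They test it against the optimum of the approximate model.

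We ask how such a policy compares with the optimum of the ABRP itself. \emph{Does a dispatcher who looks at the locations still fill the vehicle, and how much is gained by looking?} Since the order of service is fixed, the only way to change who travels together is to leave seats empty while people are waiting. An empty seat wastes capacity once, but it changes the passenger list of every later route.

We determine the outcome of this trade-off up to constant factors, for uniformly distributed locations, large $C$, and every $N\ge C^2$. In an optimal plan, the mean number of empty seats seen by a passenger is $\Theta((\log C)^{3/2})$, so it grows without bound. Moreover,
\[
\frac{\text{expected cost of the GR heuristic}}{\text{expected optimal cost}}
=1+\Theta\!\left(\frac{(\log C)^{3/2}}{C}\right),
\]
and the same holds for the best loads that can be fixed in advance. A dispatcher who fixes the loads in advance needs $\Theta((\log C)^{3/2})$ additional seats to match one who does not. The exponent comes from a connection with the up-right matching problem of geometric probability.

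Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:def} sets out the model. Section~\ref{sec:analysis} develops matching upper and lower bounds and ends with the main results, Propositions~\ref{prop:main} and~\ref{prop:seats}. Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

Three streams of research bear on our question.

\emph{Routing and Batching with Cumulative Objectives:} The closest work is \citet{cavdar}. Their approximate model resembles the batching problems of \citet{dobson} and \citet{mosheiov}, in which the duration of a batch is determined by its size. \citet{blanchard} give constant-factor probabilistic bounds for the traveling repairman problem, where the order of service is free. Cutting a given sequence optimally into routes is a shortest path problem \citep{beasley}. Our results describe its solution when the sequence is random and each piece is routed optimally.

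\emph{Random Traveling Salesman Tours:} The shortest tour through $n$ uniform points in the unit square has length asymptotic to $\beta\sqrt n$ \citep{bhh}. The error in the mean is bounded \citep{alexander,rhee94}, and the fluctuations are of order one \citep{rt89,rhee91}. Recently, \citet{su} proved a central limit theorem by adapting an argument of \citet{aw}, in which a bound proportional to the perimeter of a square is played against fluctuations of the same order. Su's results also show that the derivative of the mean length for a Poisson sample of intensity $u$ is asymptotic to $\beta/(2\sqrt u)$. We need this marginal cost uniformly over the surrounding points, and with high probability for very small groups. We prove these versions directly, again using the Aizenman--Wehr principle.

\emph{Matching and Curves in a Random Potential:} A factor $(\log n)^{3/4}$ governs up-right matching and minimax grid matching \citep{shor,rt88,ls}. \citet{talagrand} derives the upper bounds by chaining. The same factor appears when a curve is optimized in planar white noise \citep{dw}, where leading-order limits are now known \citep{opw,cop}. We borrow both the chaining argument and the multiscale construction by triangles from this stream.

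Our work differs from these studies in two ways. First, the saving per route is only of order $(\log C)^{3/2}/\sqrt C$, far below the order-one fluctuations of a single tour, so the estimates above do not detect it. Second, the random potential in matching problems is a sum of independent contributions, whereas ours consists of optimal tour lengths. We are not aware of an earlier upper or lower bound on the gap between fixed loads and optimal loads in the ABRP.

\section{Problem Description}\label{sec:def}

The facility is at an arbitrary fixed point $o\in[0,1]^2$. Individuals $1,\dots,N$ are numbered in the order of their requests, and all are waiting at time zero. Their locations $X_i$ are independent and uniform on $[0,1]^2$. For convenience we extend the sequence to all $i\in\mathbb Z$. Let $\tau(F)$ be the length of a shortest closed tour through a finite set $F$. At unit speed, a route that carries individuals $a+1,\dots,b$ takes time
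\[
L(a,b)=\tau(\{o,X_{a+1},\dots,X_b\}).
\]
We write $\ell(n)=\E L(0,n)$.

Under the fairness requirement of \citet[Section 3]{cavdar}, every route carries a block of consecutive individuals. A \emph{plan} is therefore a sequence of cuts $0=a_0<a_1<\dots<a_J=N$, with $J$ free, whose \emph{loads} $n_j=a_j-a_{j-1}$ are at most $C$. Route $j$ delays the $N-a_{j-1}$ individuals who have not yet been delivered. Maximizing total satisfaction, when satisfaction decreases linearly, is thus equivalent to
\begin{align*}
\textbf{[P]}\qquad \text{Min}\quad & W=\sum_{j=1}^J (N-a_{j-1})\,L(a_{j-1},a_j)\\
\text{s.t.}\quad & a_0=0,\qquad a_J=N,\qquad a_j-a_{j-1}\in\{1,\dots,C\}\quad (j=1,\dots,J).
\end{align*}
Let $W^*$ be the optimal value. A plan is \emph{blind} if its cuts do not depend on the locations. Each of its routes is still an optimal tour. The GR heuristic is the blind plan that takes $\lceil\min\{C,0.867R\}\rceil$ individuals when $R$ are waiting. We measure unused capacity by
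\[
V=\frac1N\sum_{j=1}^J n_j(C-n_j),
\]
the number of empty seats on an individual's route, averaged over individuals.

Throughout, $c$ and $K$ are positive absolute constants that may change from line to line, and $C$ exceeds a sufficiently large absolute constant. We use the following facts. Adding $o$ to a tour changes its length by at most $2\sqrt2$, so the facility does not affect (T2) or (T3).
\begin{itemize}
\item[(T1)] If $F\ne\emptyset$, then $0\le\tau(F\cup\{x\})-\tau(F)\le2\dist(x,F)$. If $F\subset[0,1]^2$, then $\tau(F)\le K\sqrt{|F|}$.
\item[(T2)] $\ell(n)/\sqrt n\to\beta>0$ \citep{bhh}.
\item[(T3)] $\Prob(|L(0,n)-\ell(n)|\ge t)\le Ke^{-t^2/K}$ for all $n$ and $t\ge0$ \citep{rt89}.
\item[(T4)] If $\eta$ is a Poisson process of intensity $u\ge1$ on $[0,1]^2$, then $|\E\tau(\eta)-\beta\sqrt u|\le K$ \citep{alexander,rhee94}.
\item[(T5)] A disc of radius $t\le\sqrt2R$ centered in a square of side $R$ covers area at least $t^2/2$ of the square. With (T1), this gives $0\le\ell(n+1)-\ell(n)\le K/\sqrt n$.
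\end{itemize}
We also use the standard inequalities of McDiarmid, Efron--Stein, and Sudakov--Fernique.

\section{Analysis Using Reduced Route Costs}\label{sec:analysis}

Set
\[
\Lambda=\log C,\qquad h=\lceil\Lambda^{4/3}\rceil,\qquad \lambda=\beta/8 .
\]
Errors of order $h$ per route will be negligible because $h=o(\Lambda^{3/2})$. Full routes spend time $\ell(C)/C$ per individual on average. Relative to this rate, we define the \emph{reduced cost} of a route, and that of a full route, by
\[
\rho(a,b)=\sqrt C\left(L(a,b)-\frac{b-a}{C}\,\ell(C)\right),\qquad Z(a)=\rho(a,a+C).
\]
Then $\E Z(a)=0$, and $|\rho|\le KC$ for every feasible route.

The following informal picture guides the proofs. An empty seat adds a constant to $\rho$. Moving a full route $t$ places along the list exchanges $t$ passengers and changes $Z$ by about $\pm\sqrt t$. If about $v$ seats per route are left empty on $k$ routes, then the timing of those seats can move the routes by about $vk$ places. This saves about $\sqrt{k\cdot vk}$, or $\sqrt v$ per route, whatever the value of $k$. Sharing the empty seats among order $\Lambda$ scales of $k$ raises the saving to $\sqrt v\,\Lambda^{3/4}$. Balancing this against the cost $v$ suggests $v\asymp\Lambda^{3/2}$.

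\subsection{The Cost of an Empty Seat}

An empty seat is costly only if a passenger's marginal time is below the average time per passenger. The square-root estimate suggests a ratio of one half, but (T2) cannot simply be differentiated. We begin with a local statement.

\begin{lemma}\label{lem:local}
Let $Q$ be a closed square of side $R$, and let $\omega$ be a finite set with no point in the interior of $Q$. Let $\eta$ be a Poisson process of unit intensity on $Q$, and let $x$ be an independent uniform point of $Q$. As $R\to\infty$, uniformly in $\omega$,
\[
\E\Big[\big(\tau(\omega\cup\eta\cup\{x\})-\tau(\omega\cup\eta)\big)\one\{\eta\neq\emptyset\}\Big]\longrightarrow\frac\beta2 .
\]
\end{lemma}

Appendix~\ref{ap:local} contains the proof. The uniformity in $\omega$ lets us add passengers one at a time and apply a concentration inequality.

\begin{lemma}\label{lem:marginal}
For each $n\in[C/2,C]$, with probability at least $1-C^{-20}$,
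\[
0.49\,\beta h\le\sqrt n\,\big(L(0,n+h)-L(0,n)\big)\le0.51\,\beta h .
\]
\end{lemma}

This is proved in Appendix~\ref{ap:marginal}.

\subsection{A Limit on the Saving}

We next bound the effect of exchanging passengers, first on one route and then on many routes at once.

\begin{lemma}\label{lem:exchange}
There is a class of finite subsets of $[0,1]^2$, called \emph{dense}, with the following properties.
\begin{itemize}
\item[(a)] For $n\in[C/2,C]$, a set of $n$ independent uniform points is dense with probability at least $1-C^{-20}$.
\item[(b)] Let $G$ be a fixed finite set that contains a dense set, and let $A,A'$ be independent samples of $t$ uniform points each. Then, for all real $\theta$,
\[
\E\exp\Big(\theta\sqrt C\,\big(\tau(G\cup A)-\tau(G\cup A')\big)\Big)\le e^{K\theta^2t}.
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $\mathcal T_k$ be the set of $s\in\mathbb Z^k$ with $s_1=0$ and $\sum_{j<k}|s_{j+1}-s_j|\le C/4$. For each $a$, with probability at least $1-C^{-10}$,
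\begin{equation}\label{eq:chain}
\Big|\sum_{j=1}^kZ\big(a+(j-1)C+s_j\big)\Big|\le K\sqrt{kC}\,\Lambda^{3/4}\qquad\text{for all }k\le C\text{ and }s\in\mathcal T_k .
\end{equation}
\end{lemma}

The proofs are in Appendices~\ref{ap:exchange} and~\ref{ap:chain}. Shifts in both directions are needed. A nearly full route moves the later routes slightly backward in the list, while an extra route with very few passengers moves them slightly forward. We therefore call a route with load $n$ \emph{large} if $n>C/2$ and \emph{small} otherwise, and define its \emph{imbalance} as $\min\{n,C-n\}$.

\begin{proposition}\label{prop:limit}
There are random variables $\xi(a)\ge0$, $a\in\mathbb Z$, with $\E\xi(a)\le K/C$, such that the following always hold.
\begin{itemize}
\item[(a)] A large route satisfies $\rho(a,a+n)\ge Z(a)+\lambda(C-n)-Kh-\xi(a)$. A small route satisfies $\rho(a,a+n)\ge\lambda n-\xi(a)$.
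\item[(b)] Let $M_a=(N-a)/C$ and $\Xi_a=\sum_{a\le b<N}\xi(b)$. Any sequence of consecutive routes that starts at $a$, ends at or before $N$, and has total imbalance $D$, has total reduced cost at least
\[
\lambda D-K\Lambda^{3/4}\sqrt{M_a(M_a+C+D)}-KM_ah-2\Xi_a .
\]
If all these routes are full, their total reduced cost is at most $K\Lambda^{3/4}\sqrt{M_a(M_a+C)}+\Xi_a$.
\end{itemize}
\end{proposition}

Appendix~\ref{ap:limit} gives the proof.

\subsection{A Plan That Attains the Saving}\label{sec:plan}

Lemma~\ref{lem:marginal} with $n=C-h$ gives $\ell(C)-\ell(C-h)\ge\beta h/(4\sqrt C)$. We can therefore fix a nominal load $B\in(C-h,C]$ such that
\begin{equation}\label{eq:B}
\sqrt C\,\big(\ell(B)-\ell(B-1)\big)\ge\beta/4 .
\end{equation}
Let $\delta\in(0,1)$ be a small absolute constant, chosen in Appendix~\ref{ap:plan}. Put
\[
P=\lfloor\Lambda/30\rfloor,\qquad m=4^P,\qquad k=m^6,\qquad q=\lceil2\sqrt P\rceil .
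\]
Let $v$ be the largest multiple of $2q$ not exceeding $\delta\Lambda^{3/2}$, and let $H=vk$. Note that $k\le C^{0.3}$ and $h+H\le\sqrt C$.

The plan shifts routes in pairs. For integers $0\le s\le H$, define
\begin{align*}
U(s)&=\sqrt C\,\big(L(-s,B-s)+L(B-s,2B-s)-2\ell(B)\big),\\
Y(s)&=\E\big[U(s)\mid X_1,\dots,X_{2B-H}\big].
\end{align*}
The conditional expectation averages out the individuals who could belong to a neighboring pair. The next lemma shows that enough randomness remains.

\begin{lemma}\label{lem:variance}
For $0\le s,s'\le H$, we have $\Var(Y(s)-Y(s'))\ge c|s-s'|$, with $c$ independent of $\delta$.
\end{lemma}

See Appendix~\ref{ap:variance} for the proof.

\textbf{Candidate shifts:} The \emph{nodes} are the intervals $I=[i4^{-p},(i+1)4^{-p})\subset[0,1)$ with $0\le p<P$. They form a tree under inclusion. Let $\psi_I(x)=\dist(x,\mathbb R\setminus I)/q$ be the tent function on $I$. Given a sign $\sigma_I\in\{-1,1\}$ for every node, we build a function $f_\sigma$ on $[0,1]$. Start from $f(x)=x$ and treat the levels $p=0,\dots,P-1$ in turn. The current function is linear on each node $I$ of level $p$. If its slope there is positive, call $I$ \emph{active} and add $\sigma_I\psi_I$. Otherwise leave the function unchanged on $I$.

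All slopes remain nonnegative multiples of $1/q$, so $f_\sigma$ is nondecreasing from $0$ to $1$. Set
\[
x_j=\frac{2j-1}{2k},\qquad s_j^\sigma=Hf_\sigma(x_j),\qquad j=1,\dots,k .
\]
The breakpoints of $f_\sigma$ are multiples of $1/m$, so $f_\sigma(x_j)$ is a multiple of $1/(2kq)$. Hence the $s_j^\sigma$ are integers, and $0\le s_1^\sigma\le\dots\le s_k^\sigma\le H$. Let $U_j$ and $Y_j$ denote $U$ and $Y$ with all indices increased by $2(j-1)B$.

\begin{lemma}\label{lem:gain}
$\E\min_\sigma\sum_{j=1}^kU_j(s_j^\sigma)\le-c\,k\sqrt v\,\Lambda^{3/4}$, with $c$ independent of $\delta$.
\end{lemma}

Appendix~\ref{ap:gain} contains the proof.

\textbf{Staged plan:} A stage serves the next $2kB-H$ individuals on $2k$ routes. Measured from the start of the stage, its cuts are
\[
(2j-1)B-s_j^\sigma\quad\text{and}\quad 2jB-s_j^\sigma,\qquad j=1,\dots,k,
\]
except that the last cut is moved to $2kB-H$. All loads lie in $[B-H,B]$. In each stage the dispatcher chooses $\sigma$ to minimize the total length of the $2k$ routes. When too few individuals remain for another stage, they are served by full routes and at most one final partial route.

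\begin{proposition}\label{prop:plan}
If $N\ge C^2$, the staged plan satisfies
\[
\E\sum_j\frac{N-a_{j-1}}{N}\,\rho(a_{j-1},a_j)\le-c\,\frac NC\,\Lambda^{3/2}.
\]
\end{proposition}

This is proved in Appendix~\ref{ap:plan}.

\subsection{Optimal and Blind Plans}

Let $W_0=N^2\ell(C)/(2C)$. The two preceding propositions combine to give our main result.

\begin{proposition}\label{prop:main}
There are absolute constants $c,K,C_0>0$ such that the following hold for all $C\ge C_0$.
\begin{itemize}
\item[(a)] If $N\ge C^2$, then
\[
1-K\,\frac{(\log C)^{3/2}}{C}\le\frac{\E W^*}{W_0}\le1-c\,\frac{(\log C)^{3/2}}{C}.
\]
\item[(b)] For every $N$, every blind plan has $\E W/W_0\ge1-K(\log C)^{4/3}/C$, and the GR heuristic has $\E W/W_0\le1+KC/N$.
\item[(c)] If $N\ge C^2$, then an optimal plan, with ties broken in any measurable way, satisfies
\[
c(\log C)^{3/2}\le\E V\le K(\log C)^{3/2}.
\]
\end{itemize}
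In particular, for $N\ge C^2$, both the GR heuristic and the best blind plan have expected cost $\big(1+\Theta((\log C)^{3/2}/C)\big)\,\E W^*$.
\end{proposition}

Appendix~\ref{ap:main} gives the proof. The gap can also be expressed in units of capacity.

\begin{proposition}\label{prop:seats}
Let $C\ge C_0$ and $N\ge C^2$. Let $w\ge0$ be the least integer such that some blind plan for a vehicle of capacity $C+w$ has expected cost at most $\E W^*$, where $W^*$ is the optimum for capacity $C$. Then $w=\Theta((\log C)^{3/2})$.
\end{proposition}

This is proved in Appendix~\ref{ap:seats}.

\section{Conclusions and Future Work}\label{sec:conc}

We have compared policies that depend only on head counts with the true optimum of the ABRP. The comparison supports the GR heuristic, whose relative loss is of exact order $(\log C)^{3/2}/C$ for long request lists. No other blind policy improves this order. It also shows that full loads are a feature of the approximation: in an optimal plan, the mean number of empty seats seen by a passenger tends to infinity with $C$.

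Our results are asymptotic. We have not computed the constants, and we make no numerical claim for vehicles with a few dozen seats. It remains open whether $\E V/(\log C)^{3/2}$ converges, and whether the median number of empty seats has the same order as the mean. Shorter request lists, nonuniform locations, and dispatchers who see only a few routes ahead are also worth studying.

\appendix

\section{Proof of Lemma \ref{lem:local}}\label{ap:local}

\begin{proof}
\emph{Step 1: Boundary comparison.} This step is a classical patching argument \citep{karp}. Let $\tau_Q(\omega)$ be the infimum of the lengths of closed polygonal curves that contain $\omega\cup\partial Q$. We claim that every nonempty finite $\eta\subset Q$ satisfies
\begin{equation}\label{eq:cut}
|\tau(\omega\cup\eta)-\tau_Q(\omega)-\tau(\eta)|\le12R .
\end{equation}
Joining a tour of $\eta$ to $\partial Q$ by a doubled segment gives $\tau(\omega\cup\eta)\le\tau_Q(\omega)+\tau(\eta)+R$.

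Conversely, take an optimal tour of $\omega\cup\eta$. If it misses $\partial Q$, then $\omega=\emptyset$ and $\tau_Q(\omega)=4R$, so the claim holds. Otherwise, cut it at finitely many points of $\partial Q$ into arcs in $Q$ and arcs outside the interior of $Q$. To each of these two families add $\partial Q$, and pair the vertices of odd degree along $\partial Q$ in the cheaper of the two alternating ways. This adds at most $6R$ to each family and produces two connected Eulerian graphs. Hence $\tau(\eta)+\tau_Q(\omega)\le\tau(\omega\cup\eta)+12R$.

\emph{Step 2: The extreme means converge.} Let $\Delta$ be the variable inside the expectation in the lemma, and write $\E_u$ when $\eta$ has intensity $u\ge1$. By (T1) and (T5), $\E_u\Delta^2\le K$. Fix a sign $\epsilon\in\{-1,1\}$ and put $\alpha(R)=\sup_\omega\epsilon\,\E_1\Delta$.

For $1\le r\le R$, pack $\lfloor R/r\rfloor^2$ square tiles of side $r$ into $Q$. Let $\Delta'=\Delta$ if $x$ lies in a tile that contains a point of $\eta$, and let $\Delta'=0$ otherwise. The second case has probability at most $2r/R+e^{-r^2}$, and $0\le\Delta'\le3r$.

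When $x$ lies in a tile, let $g$ be $\epsilon$ times the conditional mean of $\Delta'$ at unit intensity, given that tile and the points of $\eta$ outside it. When $x$ lies in no tile, let $g=\alpha(r)$. The definition of $\alpha(r)$ gives $g\le\alpha(r)$ and $|g|\le K$ everywhere. On one tile, the Poisson laws of intensities $u$ and $1$ are within $(u-1)r^2$ in total variation. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:g}
|\E_ug-\epsilon\,\E_u\Delta|\le K\big(r/R+e^{-r^2}\big)^{1/2}+3r^3(u-1).
\end{equation}
Taking $u=1$ shows that $\limsup_{R\to\infty}\alpha(R)\le\alpha(r)+Ke^{-r^2/2}$ for every $r$. Hence $\alpha(R)$ has a limit $\alpha$.

\emph{Step 3: The extreme mean persists when the intensity changes.} Fix $t\ge1$. For each $R$ choose $\omega$ with $\epsilon\,\E_1\Delta\ge\alpha(R)-1/R$. By \eqref{eq:g}, the bounded nonnegative variable $\alpha(r)-g$ satisfies
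\[
\lim_{r\to\infty}\limsup_{R\to\infty}\E_1[\alpha(r)-g]=0 .
\]
For $1\le u\le1+t/R$, the density of the law of intensity $u$ on $Q$ with respect to that of intensity $1$ has second moment $\exp((u-1)^2R^2)\le e^{t^2}$. Therefore
\[
0\le\E_u[\alpha(r)-g]\le Ke^{t^2/2}\big(\E_1[\alpha(r)-g]\big)^{1/2}.
\]
Use \eqref{eq:g} again, and let $R\to\infty$ and then $r\to\infty$. We obtain $\E_u\Delta\to\epsilon\alpha$ as $R\to\infty$, uniformly in $u\in[1,1+t/R]$.

\emph{Step 4: The value of the limit.} Put $\Phi(\eta)=\tau(\omega\cup\eta)-\tau_Q(\omega)$ for $\eta\ne\emptyset$, and $\Phi(\emptyset)=0$. By \eqref{eq:cut}, $|\Phi(\eta)-\tau(\eta)|\le12R$. Differentiating the Poisson series gives
\[
\frac{d}{du}\E_u\Phi=R^2\,\E_u[\Phi(\eta\cup\{x\})-\Phi(\eta)]=R^2\big(\E_u\Delta+O(Re^{-R^2})\big).
\]
By Step 3, $\E_{1+t/R}\Phi-\E_1\Phi=\epsilon\alpha tR+o(R)$. On the other hand, (T4) and scaling give $|\E_u\Phi-\beta\sqrt u\,R^2|\le KR$, so the same difference is within $KR+o(R)$ of $\beta tR/2$. Thus $|\epsilon\alpha-\beta/2|\le K/t$. Since $t$ is arbitrary, $\epsilon\alpha=\beta/2$. The two choices of $\epsilon$ show that $\sup_\omega\E_1\Delta$ and $\inf_\omega\E_1\Delta$ both tend to $\beta/2$.
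\end{proof}

\section{Proof of Lemma \ref{lem:marginal}}\label{ap:marginal}

\begin{proof}
Rescale the square to have side $\sqrt n$. Replace the first $n$ points by a Poisson process $\eta$ of unit intensity, and call the added points $x_1,\dots,x_h$. Since $\Prob(|\eta|=n)\ge c/\sqrt n$, it suffices to show that adding these points lengthens the tour by $(\beta/2+o(1))h$, except with probability $KC^{-25}$.

Tile the square with equal squares of side $R\in[\Lambda^{1/8},2\Lambda^{1/8}]$. Call $x_i$ \emph{exceptional} if its tile contains the facility, contains an earlier added point, or contains no point of $\eta$. Otherwise call it \emph{ordinary}. Given the earlier added points and the contents of their tiles, $x_i$ is exceptional with probability at most $(h+4)R^2/n+e^{-R^2}\le2e^{-R^2}$. With $z=\lceil50\Lambda^{3/4}\rceil$, the probability of at least $z$ exceptional points is at most
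\[
(2he^{-R^2})^z\le e^{-zR^2/2}\le C^{-25}.
\]
A union bound over cells of area of order $\Lambda$ shows that, except with probability $C^{-25}$, every point of the square is within $K\sqrt\Lambda$ of $\eta$. Outside these two events, (T1) shows that omitting the exceptional points changes the tour length by at most $K\Lambda^{5/4}=o(h)$.

Now condition on the tile of each $x_i$, on which of these tiles contain no point of $\eta$, and on $\eta$ outside the tiles of the ordinary points. For ordinary $x_i$, let $\eta_i$ be the part of $\eta$ in its tile. The pairs $(\eta_i,x_i)$ are conditionally independent. Each $\eta_i$ is a Poisson process conditioned to be nonempty, and $x_i$ is an independent uniform point of the tile. Let $F$ be the increase in tour length caused by adding all the ordinary points.

Add these points one at a time. For each increment, condition further on everything outside the relevant tile and apply Lemma~\ref{lem:local}. Each increment has mean $(\beta/2+o(1))/(1-e^{-R^2})$. When there are fewer than $z$ exceptional points, the conditional mean of $F$ is therefore $(\beta/2+o(1))h$, uniformly in the conditioning.

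Finally, apply \eqref{eq:cut}, in the tile of $x_i$, to both tours that define $F$. Up to an error of at most $24R$, the variable $F$ is the sum of a term that does not depend on $(\eta_i,x_i)$ and the term $\tau(\eta_i\cup\{x_i\})-\tau(\eta_i)\in[0,3R]$. Changing one pair thus changes $F$ by at most $51R$. By McDiarmid's inequality, except with probability $C^{-25}$, the deviation of $F$ from its conditional mean is at most $KR\sqrt{h\Lambda}=O(\Lambda^{31/24})=o(h)$.
\end{proof}

\section{Proof of Lemma \ref{lem:exchange}}\label{ap:exchange}

\begin{proof}
For a finite set $F$, let $y(x)=C\dist(x,F)^2$. If $F$ consists of $n\in[C/2,C]$ uniform points, then $\Prob(y(x)>t)\le e^{-t/4}$ by (T5). A union bound over a grid gives an absolute constant $K_1\ge1$ such that $\max_xy(x)\le K_1\Lambda$ with probability at least $1-C^{-21}$. Call $F$ dense if
\[
\int_{[0,1]^2}e^{y(x)/(10K_1)}\,dx\le3 .
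\]

(a) Replace $y$ by $\min\{y,K_1\Lambda\}$ in this integral. The resulting variable has mean at most $2$. Moving one point of $F$ changes the integrand only on two discs of area $\pi K_1\Lambda/C$, and the integrand is at most $C^{1/10}$. By McDiarmid's inequality, the variable exceeds $3$ with probability at most $\exp(-cC^{0.8}/\Lambda^2)$. This proves (a).

(b) Let $F\subset G$ be dense and put $w=2\sqrt y$. By (T1), replacing a point $x$ of $A$ by $x'$ changes $\sqrt C\,\tau(G\cup A)$ by at most $w(x)+w(x')$, and likewise for $A'$. Reveal the $2t$ points one at a time. The martingale difference at a point $x$ is at most $w(x)+\int w$ in absolute value. Since $F$ is dense, this bound is subgaussian with an absolute constant. Each difference therefore has conditional moment generating function at most $e^{K\theta^2}$. The variable in (b) has mean zero by symmetry, and the claim follows.
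\end{proof}

\section{Proof of Lemma \ref{lem:chain}}\label{ap:chain}

We use two published results. The first is the generic chaining bound \citep[Section 8.5]{vershynin}.
\begin{itemize}
\item[(C1)] Let $(\mathcal T,d)$ be a finite metric space, and suppose that $\E e^{\theta(S_s-S_{s'})}\le e^{K\theta^2d(s,s')^2}$ for all $s,s'\in\mathcal T$ and all real $\theta$. Let $\mathcal A_i\subset\mathcal T$ satisfy $|\mathcal A_0|=1$ and $|\mathcal A_i|\le2^{2^i}$. For $u>0$, with probability at least $1-2e^{-u^2}$,
\[
\max_{s,s'}|S_s-S_{s'}|\le K\Big(\max_s\sum_{i\ge0}2^{i/2}d(s,\mathcal A_i)+u\diam\mathcal T\Big).
\]
\end{itemize}
The second is the consequence of the ellipsoid theorem that \citet[Chapter 4]{talagrand} uses to prove the Leighton--Shor theorem. In his notation it says that $\gamma_{1,2}(\mathcal L,d_2)$ is finite.
\begin{itemize}
\item[(C2)] Let $\mathcal L$ be the set of piecewise linear $1$-Lipschitz functions on $[0,1]$ that vanish at both ends. There are sets $\mathcal L_i\subset L^2[0,1]$ with $|\mathcal L_i|\le2^{2^i}$ such that $\sum_{i\ge0}4^i\dist_{L^2}(f,\mathcal L_i)^2\le K$ for all $f\in\mathcal L$.
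\end{itemize}

\begin{proof}
Take $a=0$ and fix $k\le C$. Let $S_s$ be the sum in \eqref{eq:chain}, and let $d(s,s')^2=\sum_j|s_j-s_j'|$. Then $\diam\mathcal T_k\le\sqrt{kC}$. The variable $S_0$ is a sum of $k$ independent centered terms. By (T3), $|S_0|\le K\sqrt{kC\Lambda}$ except with probability $C^{-20}$.

\emph{Increments.} Call the points with indices in $((j-1)C+\lfloor C/4\rfloor,\,jC-\lfloor C/4\rfloor]$ the $j$th \emph{core}. For every $s\in\mathcal T_k$, this core belongs to the $j$th route and to no other. By Lemma~\ref{lem:exchange}(a), all cores are dense except with probability $C^{-19}$. Condition on the cores and assume that they are dense.

The $j$th routes under $s$ and $s'$ differ by an exchange of $|s_j-s_j'|$ points. After conditioning on their common points, Lemma~\ref{lem:exchange}(b) bounds the moment generating function of the $j$th term of $S_s-S_{s'}$ by $e^{K\theta^2|s_j-s_j'|}$. Terms whose indices $j$ have the same parity involve disjoint sets of points and are independent. The Cauchy--Schwarz inequality over the two parity classes now gives the hypothesis of (C1).

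\emph{Geometry.} Let $\varphi_s$ be the step function equal to $s_j/C$ on $((j-1)/k,j/k]$. Consider the closed curve that starts at $(0,0)$, follows the graph of $\varphi_s$ with its jumps filled in, moves vertically to $(1,0)$, and returns along the horizontal axis. Its length is at most $3$. Let $\Gamma_s:[0,1]\to\mathbb R^2$ be its parametrization at constant speed. Both coordinates of $\Gamma_s$ lie in $3\mathcal L$.

Almost every point between the graphs of $\varphi_s$ and $\varphi_{s'}$ has different winding numbers with respect to $\Gamma_s$ and $\Gamma_{s'}$. Such a point lies in the image of the homotopy $(t,\theta)\mapsto(1-\theta)\Gamma_s(t)+\theta\Gamma_{s'}(t)$ on $[0,1]^2$. The Jacobian of this map is at most $3|\Gamma_s(t)-\Gamma_{s'}(t)|$ in absolute value. Consequently,
\begin{equation}\label{eq:area}
d(s,s')^2=kC\int_0^1|\varphi_s-\varphi_{s'}|\le3kC\,\|\Gamma_s-\Gamma_{s'}\|_{L^2}.
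\end{equation}

\emph{Chaining.} Let $\mathcal A_0=\{0\}$. To form $\mathcal A_{i+1}$, choose for each element of $3\mathcal L_i\times3\mathcal L_i$ a sequence $s\in\mathcal T_k$ whose curve is nearest to it in $L^2$. Then $|\mathcal A_{i+1}|\le2^{2^{i+1}}$. By (C2) and the triangle inequality, the distances $\delta_i(s)=\min_{s'\in\mathcal A_i}\|\Gamma_s-\Gamma_{s'}\|_{L^2}$ satisfy $\sum_i4^i\delta_i(s)^2\le K$. Since $|\mathcal T_k|\le C^C$, we may replace $\mathcal A_i$ by $\mathcal T_k$ for all $i\ge i_1$, where $i_1\le K\Lambda$. By \eqref{eq:area} and H\"older's inequality,
\[
\sum_{i\ge0}2^{i/2}d(s,\mathcal A_i)\le\sqrt{3kC}\sum_{i<i_1}\big(4^i\delta_i(s)^2\big)^{1/4}\le K\sqrt{kC}\,\Lambda^{3/4}.
\]
Apply (C1) with $u=\sqrt{20\Lambda}$, add the bound on $|S_0|$, and take a union bound over $k\le C$.
\end{proof}

\section{Proof of Proposition \ref{prop:limit}}\label{ap:limit}

\begin{proof}
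By (T2), we may assume that $0.9\beta\le\ell(n)/\sqrt n\le1.1\beta$ for all $n\ge\Lambda^2$. Let $\mathcal E_a$ be the event that \eqref{eq:chain} holds and that the conclusion of Lemma~\ref{lem:marginal} holds, for all $n\in[C/2,C]$, for the sequence starting at $X_{a+1}$. Then $\Prob(\mathcal E_a^c)\le2C^{-10}$. Define
\[
\xi(a)=C^3\,\one_{\mathcal E_a^c}+\max_{1\le n\le C/2}\big(\lambda n-\rho(a,a+n)\big)^+ .
\]

The $n$th term of the maximum is at most $Kn$. It is positive only if
\[
L(a,a+n)<1.225\,\beta n/\sqrt C\le0.87\,\beta\sqrt n .
\]
For $n\ge\Lambda^2$, this has probability at most $Ke^{-cn}$ by (T3). For $n<\Lambda^2$, it forces all $n$ points to lie within $Kn/\sqrt C$ of $o$, which has probability at most $(Kn^2/C)^n$. Summing over $n$ gives $\E\xi(a)\le K/C$.

(a) The bound for small routes holds by the definition of $\xi$. For a large route,
\[
\rho(a,a+n)=Z(a)+(C-n)\frac{\ell(C)}{\sqrt C}-\sqrt C\,\big(L(a,a+C)-L(a,a+n)\big).
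\]
On $\mathcal E_a$, add the missing individuals in $\lceil(C-n)/h\rceil$ groups of size $h$ and use monotonicity. The subtracted term is at most $0.51\sqrt2\,\beta(C-n+h)$. Since $0.9-0.51\sqrt2>1/8$, the bound follows. Off $\mathcal E_a$, it holds because $\xi(a)\ge C^3$.

(b) Let $b_1<\dots<b_\nu$ be the starting cuts of the large routes, so $\nu\le2M_a$. The number $b_{j+1}-b_j-C$ equals the total load of the small routes between large routes $j$ and $j+1$, minus the number of empty seats on large route $j$. Hence the numbers $e_j=|b_{j+1}-b_j-C|$ sum to at most $D$.

Split the large routes greedily into consecutive groups, each with at most $C$ routes and with internal $e_j$ summing to at most $C/4$. Every group but the last either has $C$ routes, or has a sum above $C/4$ once the $e_j$ linking it to the next group is included. The number of groups is therefore at most $1+\nu/C+4D/C$.

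Consider a group of $k'$ routes starting at $b$. The sum of its values $Z(b_j)$ is at most $K\sqrt{k'C}\,\Lambda^{3/4}+\xi(b)$ in absolute value. This follows from \eqref{eq:chain} on $\mathcal E_b$, and from $|Z|\le KC$ off $\mathcal E_b$. By the Cauchy--Schwarz inequality over the groups,
\[
\Big|\sum_{j=1}^\nu Z(b_j)\Big|\le K\Lambda^{3/4}\sqrt{\nu(C+\nu+4D)}+\Xi_a .
\]
Summing (a) over all routes gives the lower bound. The case $D=0$ of the last display gives the upper bound for full routes.
\end{proof}

\section{Proof of Lemma \ref{lem:variance}}\label{ap:variance}

\begin{proof}
Let $s<s'$ and $t=s'-s$. We correlate $Y(s)-Y(s')$ with the number of exchanged passengers who are very close to a passenger who stays on the first route.

Call $\{X_1,\dots,X_{B-H}\}$ the core. Put $b=\beta/16$. Let $\mathcal N$ be the set of points of the unit square within distance $b/\sqrt C$ of the core, where, for this definition only, distance is measured on the torus. For every $x$,
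\[
\Prob(x\in\mathcal N)=p:=1-(1-\pi b^2/C)^{B-H},
\]
and $p\to1-e^{-\pi b^2}>0$ as $C\to\infty$. The area $|\mathcal N|$ has mean $p$, and its variance is at most $K/C$ by the Efron--Stein inequality. Define
\[
T=\sum_{B-s'<i\le B-s}\big(\one_{\mathcal N}(X_i)-p\big).
\]
Then $\E T=0$ and $\E T^2\le t+t^2\Var|\mathcal N|\le Kt$.

Since $T$ is a function of $X_1,\dots,X_{2B-H}$, we have $\E[(Y(s)-Y(s'))T]=\E[(U(s)-U(s'))T]$. The second route of the pair never contains a core point, and $T$ has conditional mean zero given all the points outside the core. The second route therefore contributes nothing to this expectation.

For the first route, fix an index $i$ in the sum defining $T$. Let $G$ consist of $o$ and the $B-1$ points with indices in $(-s,B-s]\setminus\{i\}$, and put $\Delta(y)=\sqrt C\,(\tau(G\cup\{y\})-\tau(G))$. Write $x=X_i$ and let $x'$ be a new independent uniform point. The route with indices $(-s',B-s']$ contains the core and does not contain $X_i$. Jointly with the core and $x$, its length therefore has the same law as $\tau(G\cup\{x'\})$. So index $i$ contributes
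\[
\E\big[(\Delta(x)-\Delta(x'))(\one_{\mathcal N}(x)-p)\big]=\E\big[\Delta(x)\one_{\mathcal N}(x)\big]-\E\big[\Delta(x')\,|\mathcal N|\big].
\]

By (T1) and (T5), $\E\Delta(x)^2\le K$. If $x\in\mathcal N$ and $x$ is farther than $b/\sqrt C$ from the boundary of the square, then $\Delta(x)\le2b$. Hence the first term on the right is at most $2bp+o(1)=p\beta/8+o(1)$. By \eqref{eq:B} and the bound on $\Var|\mathcal N|$, the second expectation is at least $p\beta/4-o(1)$.

It follows that $\E[(Y(s)-Y(s'))T]\le-ct$. The Cauchy--Schwarz inequality now gives $\Var(Y(s)-Y(s'))\ge(ct)^2/(Kt)$.
\end{proof}

\section{Proof of Lemma \ref{lem:gain}}\label{ap:gain}

\begin{proof}
\emph{Step 1: Independent summands.} Condition on the points with indices in the blocks $(2(j-1)B,\,2jB-H]$, $j=1,\dots,k$. The process $U_j$ involves only the $j$th of these blocks, so its conditional mean is $Y_j$. The processes $Y_j$ are centered, independent, and identically distributed. Put $\zeta_j(\sigma)=Y_j(0)-Y_j(s_j^\sigma)$. By Jensen's inequality,
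\begin{equation}\label{eq:jensen}
\E\min_\sigma\sum_jU_j(s_j^\sigma)\le\E\min_\sigma\sum_jY_j(s_j^\sigma)=-\E\max_\sigma\sum_j\zeta_j(\sigma).
\end{equation}

\emph{Step 2: Gaussian replacement.} We use Lindeberg's method with a smoothed maximum, as in \citet{chatterjee}. Let $\gamma_j$ be independent centered Gaussian vectors with the same covariances as the vectors $\zeta_j$, and put $G_\sigma=\sum_j\gamma_j(\sigma)$.

Each route of a pair contains $B-H\ge C/2$ points that do not depend on the shift. Lemma~\ref{lem:exchange} and the bound $|U|\le KC$ give $\E|U(s)-U(0)|^3\le KH^{3/2}$. The same bound holds for $Y$ by Jensen's inequality. The value $s_j^\sigma$ depends on only $P$ signs, so $\zeta_j$ has at most $2^P\le m$ distinct coordinates. Hence
\[
\E\|\zeta_j\|_\infty^3+\E\|\gamma_j\|_\infty^3\le KmH^{3/2}.
\]

There are at most $2^m$ sign patterns. For $\theta>0$, the function $F(z)=\theta^{-1}\log\sum_\sigma e^{\theta z_\sigma}$ therefore lies between $\max_\sigma z_\sigma$ and $\max_\sigma z_\sigma+m/\theta$. Its third derivative in a direction $y$ is $\theta^2$ times a third central moment of the coordinates of $y$, and so is at most $8\theta^2\|y\|_\infty^3$ in absolute value. Replace the $\zeta_j$ by the $\gamma_j$ one at a time and expand $F$ to second order. The terms of first and second order have equal means, which leaves
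\begin{equation}\label{eq:lindeberg}
\Big|\E\max_\sigma\sum_j\zeta_j(\sigma)-\E\max_\sigma G_\sigma\Big|\le\frac m\theta+K\theta^2kmH^{3/2}\le K\sqrt{kH}.
\end{equation}
In the last step we took $\theta=k^{-1/3}H^{-1/2}$ and used $k=m^6$.

\emph{Step 3: Comparison with a process on the tree.} Fix $\sigma$ and $\sigma'$. Call a node $I$ \emph{branching} if the two patterns agree on all its strict ancestors, $I$ is active, and $\sigma_I\ne\sigma_I'$. Whether a node is active depends only on the signs of its strict ancestors, so this definition is unambiguous. Branching nodes are disjoint. On a branching node $I$,
\[
|f_\sigma-f_{\sigma'}|\ge2\psi_I-2\sum_{I'\subsetneq I}\psi_{I'} .
\]
The midpoint rule is exact for each tent, so $\sum_j\psi_I(x_j)=k|I|^2/(4q)$. Also $\sum_{I'\subsetneq I}|I'|^2\le|I|^2/3$. Lemma~\ref{lem:variance} now gives
\begin{equation}\label{eq:metric}
\E(G_\sigma-G_{\sigma'})^2\ge c\sum_j|s_j^\sigma-s_j^{\sigma'}|\ge\frac{ckH}{3q}\sum_{I\text{ branching}}|I|^2 .
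\end{equation}

Let $\sigma[I]$ list the signs of $I$ and of its ancestors. Take independent standard normal variables $g(I,\sigma[I])$, one for each node and each possible list, and define
\[
G'_\sigma=\sum_{I\text{ active for }\sigma}|I|\,g(I,\sigma[I]).
\]
Descendants of an inactive node are inactive. Consequently, only nodes contained in a branching node contribute to $G'_\sigma-G'_{\sigma'}$, and
\[
\E(G'_\sigma-G'_{\sigma'})^2\le\frac83\sum_{I\text{ branching}}|I|^2 .
\]
By \eqref{eq:metric} and the Sudakov--Fernique inequality, $\E\max_\sigma G_\sigma\ge c\sqrt{kH/q}\;\E\max_\sigma G'_\sigma$.

\emph{Step 4: A greedy choice of signs.} Work down from the root. At every node, active or not, choose the sign with the larger of the two available normal variables. The chosen variable has mean $1/\sqrt\pi$ and is independent of the earlier choices. The chosen signs are independent and uniform.

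Along the ancestors of a fixed node, $q$ times the slope is then a simple random walk that starts at $q$ and is stopped at $0$. By Kolmogorov's inequality, the node is inactive with probability at most $P/q^2\le1/4$. The lengths of the nodes on each level sum to one, so $\E\max_\sigma G'_\sigma\ge3P/(4\sqrt\pi)$.

Since $q\le3\sqrt P$, we obtain $\E\max_\sigma G_\sigma\ge c\sqrt{kH}\,P^{3/4}$. For large $C$ this dominates the error in \eqref{eq:lindeberg}. The lemma follows from \eqref{eq:jensen}, because $\sqrt{kH}=k\sqrt v$ and $P\ge c\Lambda$.
\end{proof}

\section{Proof of Proposition \ref{prop:plan}}\label{ap:plan}

\begin{proof}
Consider the first stage. The shifts are nondecreasing and lie in $[0,H]$. Hence routes $2j-1$ and $2j$ carry subsets of the two blocks of $B$ individuals that define $U_j(s_j^\sigma)$. By monotonicity, the total reduced cost of the stage is at most
\[
\min_\sigma\sum_jU_j(s_j^\sigma)+\sqrt C\Big(2k\ell(B)-\frac{2kB-H}{C}\,\ell(C)\Big).
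\]
Since $\ell(B)\le\ell(C)\le K\sqrt C$ and $C-B\le h$, the second term is at most $Kk(h+v)$. By Lemma~\ref{lem:gain}, the expected reduced cost of the stage is at most
\[
k\big(-c\sqrt v\,\Lambda^{3/4}+Kv+Kh\big)=k\Lambda^{3/2}\big(-c\sqrt\delta+K\delta+o(1)\big).
\]
Fix $\delta$ so that $K\delta\le c\sqrt\delta/2$. The expectation is then at most $-ck\Lambda^{3/2}$, with a new constant $c$. Every stage starts at a deterministic cut, so the same bound holds for each stage.

It remains to include the weights $(N-a_{j-1})/N$. Each route of a stage is one of at most $(H+1)^2$ deterministic blocks, whose loads are at least $C-h-H$. By (T3), a union bound, and (T5), its reduced cost satisfies $\E|\rho|\le K\sqrt{C\Lambda}+K(h+H)\le K\sqrt{C\Lambda}$. Replace each weight by the weight at the start of its stage. This changes each of at most $2N/C$ weights by at most $2kC/N$. The expected error is at most $Kk\sqrt{C\Lambda}\le C$.

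There are at least $N/(4kC)$ stages, and their starting weights average at least $1/2$. After the last stage, the full routes have mean reduced cost zero, and the partial route contributes at most $KC$. The expectation in the proposition is therefore at most $-c(N/C)\Lambda^{3/2}+KC$. Since $N/C\ge C$, the last term can be absorbed.
\end{proof}

\section{Proof of Proposition \ref{prop:main}}\label{ap:main}

\begin{proof}
Write $M=N/C$. Let $a<N$ be a cut of a plan, and let $\rho_j$ and $d_j$ be the reduced cost and the imbalance of route $j$. With sums taken over the routes after $a$, put
\[
\bar\rho_a=\sum_j\frac{N-a_{j-1}}{N-a}\,\rho_j,\qquad \bar D_a=\sum_j\frac{N-a_{j-1}}{N-a}\,d_j .
\]
We have $\sum_j(N-a_{j-1})n_j=\frac12(N-a)^2+\frac12\sum_jn_j^2$ and $\sum_jn_j^2\le C(N-a)$. The routes after $a$ thus contribute to $W$ the amount
\begin{equation}\label{eq:identity}
\frac{(N-a)^2\ell(C)}{2C}+\frac{N-a}{\sqrt C}\,(\bar\rho_a+\vartheta),\qquad\text{where }0\le\vartheta\le KC .
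\end{equation}
For $a=0$ this reads
\begin{equation}\label{eq:ratio}
\frac W{W_0}=1+\frac{2\sqrt C}{\ell(C)}\cdot\frac{\bar\rho_0+\vartheta}{MC},
\end{equation}
and $2\sqrt C/\ell(C)\to2/\beta$.

Because $N-a_{j-1}=\sum_{i\ge j}n_i$, the quantities $\bar\rho_a$ and $\bar D_a$ are averages of the partial sums of the $\rho_j$ and of the $d_j$, with the same weights $n_i/(N-a)$. Proposition~\ref{prop:limit}(b) and the concavity of the square root give
\begin{equation}\label{eq:averaged}
\bar\rho_a\ge\lambda\bar D_a-K\Lambda^{3/4}\sqrt{M_a(M_a+C+\bar D_a)}-KM_ah-2\Xi_a .
\end{equation}
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:linear}
\bar\rho_a\ge\frac\lambda2\bar D_a-K\big(M_a\Lambda^{3/2}+C\big)-2\Xi_a .
\end{equation}
These inequalities hold simultaneously for all plans and all their cuts. For deterministic $a$, we have $\E\Xi_a\le KM_a$.

(a) Here $M\ge C$. The lower bound follows from \eqref{eq:ratio} and from \eqref{eq:linear} with $a=0$. The upper bound follows from \eqref{eq:ratio} and Proposition~\ref{prop:plan}, since $\vartheta\le KM$.

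(b) By conditioning, we may assume that the cuts of the blind plan are deterministic. Take expectations in Proposition~\ref{prop:limit}(a). A large route has $\E\rho_j\ge-Kh$, and a small route has $\E\rho_j\ge\lambda-K/C\ge0$. There are at most $2M$ large routes, so $\E\bar\rho_0\ge-KMh$. The lower bound now follows from \eqref{eq:ratio}.

The GR heuristic runs full routes, for which $\E\rho_j=0$, while at least $2C$ individuals are waiting. After that, each route at least halves the number waiting. These last routes contribute at most $K\sqrt C\sum_j\sqrt{n_j}\le KC$ to $\bar\rho_0$. The upper bound follows from \eqref{eq:ratio}.

(c) Let $D$ be the total imbalance of the optimal plan. Since $Cd_j/2\le n_j(C-n_j)\le Cd_j$, we have $D/(2M)\le V\le D/M$. It suffices to show that $\E D=\Theta(M\Lambda^{3/2})$.

By (a) and \eqref{eq:ratio}, the optimal plan has $\E\bar\rho_0\le-cM\Lambda^{3/2}$. Take expectations in \eqref{eq:averaged} with $a=0$, and use Jensen's inequality and $0\le\bar D_0\le D$. This gives
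\[
K\Lambda^{3/4}\sqrt{M(2M+\E D)}\ge cM\Lambda^{3/2}-KMh .
\]
Since $h=o(\Lambda^{3/2})$, we obtain $\E D\ge cM\Lambda^{3/2}$.

For the upper bound, let $a<N$ be any cut of the optimal plan. The objective is a sum over routes, so the routes after $a$ cost no more than full routes from $a$ followed by at most one partial route. Apply \eqref{eq:identity} to both continuations, and use the bound for full routes in Proposition~\ref{prop:limit}(b). We get $\bar\rho_a\le K(M_a\Lambda^{3/2}+C)+\Xi_a$. By \eqref{eq:linear},
\begin{equation}\label{eq:tail}
\bar D_a\le K\big(M_a\Lambda^{3/2}+C+\Xi_a\big).
\end{equation}

For each $i\ge0$ with $2^{-i}N>C$, let class $i$ consist of the routes with $N-a_{j-1}\in(2^{-i-1}N,2^{-i}N]$. If this class is nonempty and starts at the cut $a$, its total imbalance is at most $2\bar D_a$. Also $a\ge\lceil N-2^{-i}N\rceil$, and both $M_a$ and $\Xi_a$ are nonincreasing in $a$. By \eqref{eq:tail}, the expected imbalance of class $i$ is at most $K(2^{-i}M\Lambda^{3/2}+C)$.

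There are at most $1+\log_2M$ classes. The routes in no class carry at most $C$ individuals in all, so their imbalance is at most $C$. Therefore $\E D\le K(M\Lambda^{3/2}+C\log M)$. Finally, $C\log M\le M\log C$ because $M\ge C\ge3$.
\end{proof}

\section{Proof of Proposition \ref{prop:seats}}\label{ap:seats}

\begin{proof}
Let $0\le w\le\Lambda^2$ and $C'=C+w$. Write $\rho'$ and $W_0'$ for $\rho$ and $W_0$ at capacity $C'$. Then
\[
W_0-W_0'=\frac{N^2}{2C\sqrt{C'}}\,\E\rho'(0,C).
\]
Proposition~\ref{prop:limit}(a) at capacity $C'$ gives $\E\rho'(0,C)\ge\lambda w-Kh$. The inequality $\ell(C)\le\ell(C')$ gives $\E\rho'(0,C)\le Kw$. Now apply Proposition~\ref{prop:main}(b) at capacity $C'$. The least expected cost $W_{\rm b}(C')$ of a blind plan satisfies
\[
1-\frac{K(w+h)}C\le\frac{W_{\rm b}(C')}{W_0}\le1-\frac{cw-Kh}{C}.
\]
Compare this with Proposition~\ref{prop:main}(a), recalling that $h=o(\Lambda^{3/2})$. For a small enough constant $c'$, we have $W_{\rm b}(C+w)>\E W^*$ whenever $w\le c'\Lambda^{3/2}$. For a large enough constant $K'$, we have $W_{\rm b}(C+w)\le\E W^*$ at $w=\lceil K'\Lambda^{3/2}\rceil$.
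\end{proof}

\end{document}
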